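# Iterated Belief in Structured Intensional Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bílková and Sedlár introduced a composition of intensional groups and proposed to derive common knowledge from it. There are two natural ways to iterate a group α: take the union of the powers of α, or of the powers of 1+α. They agree on what everyone in the resulting group believes, but not on what someone in it believes. We show that the first, *exact* iteration makes validity $\Pi^1_1$-complete, over arbitrary agents and over KD45 agents. With the second, *cumulative* iteration, satisfiability is ExpTime-complete. The upper bound follows from a general theorem on the iterative and fixpoint accounts of group belief. Satisfiability remains in ExpTime, over arbitrary, KD45 or S5 agents, when scalar least and greatest fixpoints and their ω-th approximants are nested and alternated freely over "someone believes". The modalities "everyone believes" and common belief are allowed on formulas without free iteration variables.

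## 1 Introduction

Common belief has two standard definitions. The iterative one is the conjunction of all finite levels of mutual belief, and the other is a greatest fixpoint [2]. They coincide for normal modalities. For modalities that are only monotone they come apart, as studied by Lismont and Mongin [18] and Heifetz [12].

Groups given by a property, rather than by a list of members, come with one modality of each kind. In Grove and Halpern's logic of names [9], "everyone in the group believes" is normal and "someone in the group believes" is only monotone. Common knowledge built from the first has been studied in [3, 14]. Bílková and Sedlár [4] give groups an algebraic structure, including union and an intensional composition that expresses meta-belief. They leave the addition of common knowledge, by iterating this composition, as further work. In their framework an iterated group is again a group, so both modalities apply to it. The two definitions of iteration then lead to different logics.

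Fixpoints of monotone modalities are well understood. Intensional composition is a close relative of composition in concurrent dynamic logic [6, 20], and the monotone μ-calculus is decidable and has the finite model property; see [11].

Less is known about iteration that stops at ω. Goranko, Kuusisto and Rönnholm [7] decide alternating-time temporal logic under such a semantics, but no iteration there depends on the variable of an enclosing one. Nested ordinal approximants appear in the bounded semantics of [13] and in the countdown μ-calculus of Kołodziejski and Klin [16]. The latter authors ask whether satisfiability over Kripke models is decidable, and point out that the usual method fails because their games are not positionally determined. Nested approximants already arise from group terms with one star inside another.

In this paper we add iteration to the framework of [4] (Section 2). We prove that scalar fixpoints and ω-approximants over "someone believes", with arbitrary nesting and alternation, give an ExpTime-complete logic, even with common belief of closed formulas (Section 3). This covers cumulative iteration of groups. It also decides the scalar countdown calculus with exponents ω and ∞ over monotone neighborhood models; we make no claim about Kripke models. We then prove that exact iteration gives a $\Pi^1_1$-complete logic, which therefore has no recursive axiomatization (Section 4). Longer proofs are in the Appendix.

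## 2 Frame semantics for iterated groups

The first two definitions are those of [4], extended by the star.

**Definition 1 (Groups).** Let $W\neq\emptyset$. An *agent* is a binary relation on $W$. An *intensional group* is a function $f$ that assigns a set of agents to each world. A relation $s$ is a *variant* of $g$ if, for every $u$, either $s(u)=q(u)$ for some $q\in g(u)$, or both $g(u)$ and $s(u)$ are empty. Put
$$0(w)=\emptyset,\qquad 1(w)=\{\mathrm{id}_W\},\qquad (f+g)(w)=f(w)\cup g(w),$$
$$(f\cdot g)(w)=\{r\circ s\mid r\in f(w),\ s\text{ a variant of }g\},\qquad f^*(w)=\bigcup_{n<\omega}f^n(w).$$
Here $r\circ s$ is $r$ followed by $s$, $f^0=1$ and $f^{n+1}=f\cdot f^n$.

**Definition 2 (Language and models).** *Terms* are built from group variables in the signature $\Sigma_{\mathsf{KA}}=\{+,\cdot,{}^*,0,1\}$. The *$\Sigma_{\mathsf{KA}}$-formulas* are
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\alpha]\varphi\mid\langle\alpha]\varphi .$$
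A *model* interprets propositional variables as subsets of $W$ and group variables as intensional groups. The *neighborhoods* of α at $w$ are $N_\alpha(w)=\{r(w)\mid r\in⟦\alpha⟧(w)\}$. Then $[\alpha]\varphi$ ("everyone believes") holds at $w$ iff every $X\in N_\alpha(w)$ is contained in $⟦\varphi⟧$. Likewise $\langle\alpha]\varphi$ ("someone believes") holds iff some such $X$ is. A model is *KD45* (*S5*) if all members of the groups denoted by variables are serial, transitive and Euclidean (are equivalence relations).

We write $\langle\alpha\rangle\varphi=\neg[\alpha]\neg\varphi$ and $[\alpha\rangle\varphi=\neg\langle\alpha]\neg\varphi$. The latter says that every neighborhood meets $⟦\varphi⟧$. The formula $\varepsilon_\alpha=[\alpha\rangle\bot$ says that α is empty. We also apply modalities to sets of worlds.

The modalities $[\alpha]$ are those of test-free PDL over the relations $w\mapsto\bigcup N_a(w)$. In particular $[\alpha\cdot\alpha^*]$ is common belief. For the other modality,
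$$\begin{gathered}\langle0]X=\emptyset,\qquad\langle1]X=X,\qquad\langle\alpha+\beta]X=\langle\alpha]X\cup\langle\beta]X,\\ \langle\alpha\cdot\beta]X=\langle\alpha]\big(⟦\varepsilon_\beta⟧\cup\langle\beta]X\big),\qquad\langle\alpha^*]X=\bigcup_n\langle\alpha^n]X.\end{gathered}\tag{1}$$
The star-free laws are from [4, Sections 3.1–3.2], and the laws for the star follow from its definition.

Hence truth depends only on the valuation and the neighborhoods of the group variables. These neighborhoods can be prescribed arbitrarily. A set $X\in N_a(w)$ is realized by the agent $W\times X$, which is KD45 if $X\neq\emptyset$. If $w\in X$, it is also realized by the equivalence relation $(X\times X)\cup\mathrm{id}_W$. We therefore specify models by their neighborhoods. KD45 models are those with non-empty neighborhoods, and S5 models are those in which each world lies in all of its neighborhoods.

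**Definition 3 (Iterative language).** A term is *cumulative* if each of its starred subterms has the form $(1+\alpha)^*$. The *iterative language* is
$$\varphi::=p\mid x\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\alpha]\varphi\mid\langle\alpha]\varphi\mid\mu x.\varphi\mid\mu^\omega x.\varphi,$$
where $x$ ranges over *iteration variables*, subject to three conditions:

1. a bound variable occurs only positively in the scope of its binder;
2. in $\langle\alpha]\varphi$, the term α is cumulative;
3. in $[\alpha]\varphi$, the formula φ is a *sentence*, that is, it has no free iteration variables.

Let $F(X)$ be the value of φ when $x$ denotes $X$. Its *approximants* are $F_\xi=\bigcup_{\zeta<\xi}F(F_\zeta)$. Then $\mu^\omega x.\varphi$ denotes $F_\omega$, and $\mu x.\varphi$ denotes the least fixpoint $F_\infty$. The binders $\nu^\omega$ and ν and their approximants are dual.

Cumulative iteration is a special case of $\mu^\omega$. For fresh $x$,
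$$\langle(1+\alpha)^*]\varphi\ \equiv\ \mu^\omega x.(\varphi\vee\langle\alpha]x).\tag{2}$$
Indeed, let $X=⟦\varphi⟧$ and $F(Y)=X\cup\langle\alpha]Y$. Since $1+\alpha$ is nowhere empty, (1) gives $\langle(1+\alpha)^n]X=F^n(X)$. Moreover $F^n(\emptyset)\subseteq F^n(X)\subseteq F^{n+1}(\emptyset)$.

**Example 1.** On S5 models, $\nu^\omega x.\langle a](p\wedge x)$ says that someone knows that someone knows … that $p$, to every finite depth. Let $W=\mathbb N\cup\{w\}$, let $p$ fail only at 0, and put
$$N_a(0)=\{\{0\}\},\quad N_a(n+1)=\{\{n,n+1\}\},\quad N_a(w)=\{\{w,n\}\mid n\in\mathbb N\}.$$
The formula holds exactly at $w$, whereas $\nu x.\langle a](p\wedge x)$ holds nowhere.

**Example 2.** On the same set, let $p$ hold only at 0, and put $N_a(0)=\{\{0\}\}$, $N_a(n+1)=\{\{n\}\}$ and $N_a(w)=\{\mathbb N\}$. Then $w$ satisfies
$$\langle a]\langle(1+a)^*]p\wedge\neg\langle(1+a)^*]p.$$
This formula has no finite model, because $\mu^\omega$ and μ agree on finite models.

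## 3 Cumulative iteration

**Theorem 1 (Decidability).** Satisfiability of sentences of the iterative language is ExpTime-complete over all models, over KD45 models and over S5 models. The same holds for $\Sigma_{\mathsf{KA}}$-formulas whose terms are cumulative.

We use a satisfiability game in the style of [19]. As in [11, 21], a modal step needs to follow only two formulas. The new issue is that each of them carries counters whose initial values are unbounded. We show that these values can be forgotten, provided we remember the order in which they were chosen.

### 3.1 Clocks and one-step forms

A *literal* is ⊤, ⊥, $p$, $\neg p$ or $[a]p$, where $a$ is a group variable. *Core formulas* are built from literals and iteration variables by ∧, ∨, $\langle a]$, $[a\rangle$ and the four binders. We require that each variable is bound by only one subformula. Size is the number of distinct subformulas.

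**Lemma 1 (Reduction).** Fix one of the three classes of models. From a sentence φ of the iterative language one can compute in polynomial time a core sentence θ and a variable $p_0$ such that the following are equivalent:

- φ is satisfiable in the class;
- some unrestricted model makes θ true everywhere and $p_0$ true somewhere.

Fix such a θ. By adding a vacuous binder we may assume that it begins with $\nu x_1$. List its binder subformulas as $\eta_jx_j.\psi_j$ for $1\le j\le k$, so that $j<i$ whenever the binder of $x_i$ occurs in $\psi_j$. The free variables of $\psi_j$ then have index at most $j$.

**Definition 4 (Clocks).** The indices $j\le k$ are called *clocks*. Clock $j$ belongs to *Eve* if $\eta_j\in\{\mu,\mu^\omega\}$, and to *Adam* otherwise. Let $Q_j$ be ∃ in the first case and ∀ in the second.

If $\eta_j\in\{\mu^\omega,\nu^\omega\}$, then $j$ is an *ω-clock* and has range $\Lambda_j=\omega$. Otherwise it is a *fixpoint clock* and has range $\Lambda_j=\kappa\cup\{\infty\}$, where κ is an infinite cardinal above $|W|$. By convention $\xi<\infty$ for all ξ, including ∞.

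For a *setting* $v\in\prod_j\Lambda_j$, interpret $x_1,\dots,x_k$ successively, with $x_j$ denoting the $v_j$-th approximant for its binder. Write $⟦\psi⟧_v$ for the resulting value of a subformula ψ.

By the definition of approximants,
$$\begin{aligned}w\in⟦x_j⟧_v&\iff(Q_j\,\xi<v_j)\ \ w\in⟦\psi_j⟧_{v[j:=\xi]},\\ w\in⟦\eta_jx_j.\psi_j⟧_v&\iff(Q_j\,\xi\in\Lambda_j)\ \ w\in⟦\psi_j⟧_{v[j:=\xi]}.\end{aligned}\tag{3}$$
We use two further facts.

- The set $⟦\psi⟧_v$ grows with Eve's clocks and shrinks with Adam's.
- Once $v_1,\dots,v_{j-1}$ are fixed, some ordinal below κ gives $x_j$ the same value as ∞. So if clocks are quantified in increasing order, witnesses and counterexamples can be taken to be ordinals.

**Definition 5 (Atoms).** The *modes of index $j$* are the quantifier prefixes
$$R_j=(Q_j\xi_j\in\Lambda_j)\cdots(Q_k\xi_k\in\Lambda_k)\quad(j\le k+1),\qquad D_j=(Q_j\xi_j<v_j)\,R_{j+1}\quad(j\le k).$$
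Thus $R_{k+1}$ is empty. Mode $R_j$ *resets* the clocks $\ge j$. Mode $D_j$ makes clock $j$ *tick* and resets the clocks $>j$.

An *atom* is a pair $(m,\chi)$, where $m$ is a mode and χ is a subformula of the form $\langle a]\psi$ or $[a\rangle\psi$. If $m$ has index $j$, the atom is true at $(w,v)$ iff the statement
$$w\in⟦\chi⟧_{(v_1,\dots,v_{j-1},\xi_j,\dots,\xi_k)}$$
holds under the prefix $m$.

**Lemma 2 (One-step form).** For each subformula ψ one can compute in exponential time a positive Boolean combination $B_\psi$ of literals and atoms with these properties.

(a) If Adam's clocks are non-zero in $v$, then $⟦\psi⟧_v\subseteq⟦B_\psi⟧_v$.

(b) If Eve's clocks are non-zero in $v$, then $⟦B_\psi⟧_v\subseteq⟦\psi⟧_v$.

(c) All atoms of $B_\theta$ have mode $R_1$.

(d) Write $\psi\xrightarrow{m}\psi'$ if some $(m,\langle a]\psi')$ or $(m,[a\rangle\psi')$ occurs in $B_\psi$. In every infinite chain of such steps, some clock ticks infinitely often and is reset only finitely often.

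### 3.2 The age game

**Definition 6 (Age game).** A position is $(P,\chi_1,\chi_2)$. Here $P$ is a set of propositional variables from θ or $p_0$, and the subformulas $\chi_1,\chi_2$ occupy *slots* 1 and 2. Slot 0 always holds $\chi_0=\theta$. The initial position is $(\{p_0\},\theta,\theta)$. A round has three parts.

1. Eve chooses a set $V\supseteq P$ of such variables, a set $P_a$ of them for each group variable $a$ of θ, and sets $A_i$ of atoms occurring in $B_{\chi_i}$ for $i=0,1,2$. Each $B_{\chi_i}$ must be true when $p$ is read as $p\in V$, $[a]p$ as $p\in P_a$, and an atom as membership in $A_i$.

2. Adam chooses $a$, slots $i_1,i_2$, and atoms $(m_1,\langle a]\chi_1')\in A_{i_1}$ and $(m_2,[a\rangle\chi_2')\in A_{i_2}$. The next position is $(P_a,\chi_1',\chi_2')$.

3. The *cells* of the round are the pairs $(h,j)$ with $h\in\{1,2\}$ and $j\le k$. Cell $(h,j)$ is *fresh* if $m_h$ resets $j$. Otherwise it *continues* cell $(i_h,j)$ of the previous round, and it *ticks* if $m_h=D_j$. Adam orders the fresh cells linearly, respecting the order of clocks within each slot.

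By Lemma 2(c), all cells of the first round and all cells coming from slot 0 are fresh.

A *timer* is a finite or infinite sequence of cells in consecutive rounds, in which the first cell is fresh and each later cell continues its predecessor. Its clock determines its owner, and whether it is an ω-timer or a fixpoint timer. One timer is *older* than another if it starts in an earlier round, or starts in the same round and earlier in Adam's order. A timer *diverges* if it ticks infinitely often.

A player who cannot move loses. An infinite play is decided as follows.

- If some ω-timer diverges, the owner of an oldest divergent ω-timer loses.
- Otherwise Eve loses iff one of her fixpoint timers diverges.

Timers of equal age have the same first cell and hence the same owner, so the first rule is unambiguous.

**Lemma 3 (Solving the game).** One of the players has a winning strategy with finite memory. The winner can be computed in time $2^{|\theta|^{O(1)}}$.

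The next lemma lets the winner recover numerical values for the counters. Extracting bounds from a finite-memory strategy is a known method, used for example in [5]. Here the bound for a timer depends on the opponent's older timers and on nothing else in the play.

**Lemma 4 (Relative bounds).** Let σ be a finite-memory winning strategy for either player. There is a function $g:\mathbb N\to\mathbb N$ with the following property. Let $T$ be an ω-timer of that player in a finite play consistent with σ. If every older ω-timer of the opponent ticks at most $M$ times, then $T$ ticks fewer than $g(M)$ times.

**Lemma 5 (Adequacy).** Eve wins the age game iff some model makes θ true everywhere and $p_0$ true somewhere.

*Proof of Theorem 1.* Lemmas 1, 3 and 5 give the upper bound.

For the lower bound, the one-agent logics K and T with common knowledge are ExpTime-hard [10]. Read their modalities as $[a]$ and $[a][(1+a)^*]$. The relation $w\mapsto\bigcup N_a(w)$ can be arbitrary, even in a KD45 model, since groups may be empty. In an S5 model where $a$ is nowhere empty, it is an arbitrary reflexive relation. For S5 we therefore add the conjunct $[(1+a)^*]\langle a]\top$. ∎

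## 4 Exact iteration

In $\langle(1+\alpha)^*]\varphi$, a bound on the number of iterations is chosen in advance. In $\langle\alpha^*]\varphi$, the exact number is chosen. This difference lets two formulas pass an unbounded integer back and forth.

**Theorem 2 (Non-axiomatizability).** Validity of $\Sigma_{\mathsf{KA}}$-formulas is $\Pi^1_1$-complete, both over all models and over KD45 models. Hardness holds for formulas that use a fixed finite set of terms in seven group variables. In particular, neither logic is recursively axiomatizable.

**Definition 7 (Duel).** A *referee* consists of a finite set $Z$ of states, sets of initial and accepting states, and sets $\Delta(z,e,i,\rho)\subseteq Z$ for $z\in Z$, $e\in\{a,b,c\}$, $i\in\{1,2\}$ and $\rho\in\{0,1\}$.

Eve first picks an initial state. In each of the steps $1,2,\dots$, she plays a letter $e$, and Adam answers with a bit $i$ and a signal ρ. Eve then moves the referee from its state $z$ to a state in $\Delta(z,e,i,\rho)$. If $\rho=1$, we say that the alarm *rings*. Both players are bound by public announcements.

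- Eve's letters form *blocks*, *phases* and *epochs*. At the start of an epoch she announces how many phases it has, at least one. At the start of a phase she announces a number $L\ge0$, and the phase consists of $L$ blocks followed by $c$. At the start of a block she announces a length $l\in\{1,\dots,7\}$, and the block is $a^{l-1}b$. The first epoch has one phase, with $L=3$.
- The alarm is deemed to ring at step 0. After ringing at step τ, it is silent at step $\tau+1$. In his answer at step $\tau+2$, Adam announces the step $\ge\tau+2$ at which it next rings.

Eve loses if she has no state to move to, or if an epoch ends in a non-accepting state. She wins if she never loses.

**Lemma 6 (Duels simulate machines).** It is $\Sigma^1_1$-hard to decide whether Eve has a winning strategy in the duel of a given referee.

The proof enforces correct announcements by letting the opponent challenge them, in the spirit of [15].

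**Lemma 7 (Formulas simulate duels).** From a referee one can compute a formula Φ, using a fixed finite set of terms in seven group variables, with two properties. If Φ is satisfiable, then Eve has a winning strategy. If she has one, then Φ has a KD45 model.

*Proof of Theorem 2.* Lemmas 6 and 7 show that satisfiability is $\Sigma^1_1$-hard over both classes.

Conversely, use (1) and the PDL laws to translate a formula into a computable sentence of $L_{\omega_1\omega}$, with one sort for worlds and one for neighborhoods. The KD45 condition is first-order in this language. By the downward Löwenheim–Skolem theorem, the sentence has a countable model if it has any. Truth of a computable infinitary sentence in a countable structure is uniformly $\Delta^1_1$. Hence satisfiability is $\Sigma^1_1$. ∎

*Remark 1.* The proofs use composition only through its two reduction laws. Both theorems therefore hold for every variant of intensional composition that validates the axioms of the logic *LRUM* of [4].

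## 5 Further work

We have not given a Hilbert-style axiomatization of cumulative iteration. Example 2 shows that it cannot contain the usual fixpoint axiom. Theorem 2 does not address S5 models. Theorem 1 does not cover the intersection closure of [4], since a world shared by several neighborhoods may inherit more than two formulas.

## References

[1] R. Alur, T. Henzinger. A really temporal logic. *J. ACM* 41, 1994.

[2] J. Barwise. Three views of common knowledge. *TARK* 1988.

[3] M. Bílková, Z. Christoff, O. Roy. Revisiting epistemic logic with names. *TARK* 2021, EPTCS 335.

[4] M. Bílková, I. Sedlár. Epistemic logics of structured intensional groups. *TARK* 2023, EPTCS 379.

[5] M. Bojańczyk. Star height via games. *LICS* 2015.

[6] R. Goldblatt. Parallel action: concurrent dynamic logic with independent modalities. *Studia Logica* 51, 1992.

[7] V. Goranko, A. Kuusisto, R. Rönnholm. Alternating-time temporal logic ATL with finitely bounded semantics. *Theor. Comput. Sci.* 797, 2019.

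[8] E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games.* LNCS 2500, 2002.

[9] A. Grove, J. Halpern. Naming and identity in epistemic logics, Part I. *J. Log. Comput.* 3, 1993.

[10] J. Halpern, Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artif. Intell.* 54, 1992.

[11] D. Hausmann, L. Schröder. NP reasoning in the monotone μ-calculus. *IJCAR* 2020.

[12] A. Heifetz. Iterative and fixed point common belief. *J. Philos. Logic* 28, 1999.

[13] L. Hella, A. Kuusisto, R. Rönnholm. Bounded game-theoretic semantics for modal mu-calculus. *Inf. Comput.* 289, 2022.

[14] M. Humml, L. Schröder. Common knowledge of abstract groups. *AAAI* 2023.

[15] P. Jančar, J. Srba. Undecidability of bisimilarity by Defender's forcing. *J. ACM* 55, 2008.

[16] J. Kołodziejski, B. Klin. Countdown μ-calculus. *MFCS* 2022.

[17] D. Kozen. Results on the propositional μ-calculus. *Theor. Comput. Sci.* 27, 1983.

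[18] L. Lismont, P. Mongin. Belief closure: a semantics of common knowledge for modal propositional logic. *Math. Soc. Sci.* 30, 1995.

[19] D. Niwiński, I. Walukiewicz. Games for the μ-calculus. *Theor. Comput. Sci.* 163, 1996.

[20] D. Peleg. Concurrent dynamic logic. *J. ACM* 34, 1987.

[21] M. Vardi. On the complexity of epistemic reasoning. *LICS* 1989.

## A Appendix

### A.1 Proof of Lemma 1 (Reduction)

Rename bound variables apart. We maintain a list of sentences that must be true everywhere, starting with $\neg p_0\vee\varphi$.

*Step 1.* Remove compound terms from the modalities $\langle\alpha]$ by (1) and (2). The formulas $\varepsilon_\beta$ reduce to Boolean combinations of the $\varepsilon_a$, because
$$\varepsilon_0\equiv\top,\quad\varepsilon_1\equiv\varepsilon_{\alpha^*}\equiv\bot,\quad\varepsilon_{\alpha+\beta}\equiv\varepsilon_\alpha\wedge\varepsilon_\beta,\quad\varepsilon_{\alpha\cdot\beta}\equiv\varepsilon_\alpha.$$
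Push negations inward. Translate each $\langle\alpha\rangle\psi$ into a μ-formula over the modalities $\langle a\rangle$, as for PDL. Each occurrence of a subterm is unfolded once, so the result has polynomial size when subformulas are shared.

*Step 2.* For each subformula $[\alpha]\psi$, take a nondeterministic finite automaton for the regular expression α, and a fresh variable $p_s$ for each state $s$. Replace $[\alpha]\psi$ by the variable of the initial state. Add $\neg p_s\vee[a]p_{s'}$ for each transition $s\xrightarrow{a}s'$, and $\neg p_s\vee\psi$ for each final state $s$. This uses the assumption that ψ is a sentence.

The added sentences force the replacing variable to imply $[\alpha]\psi$, and the replaced occurrences are positive. Conversely, any model of the old list expands to a model of the new one. Let $p_s$ say that all paths whose label is accepted from $s$ end in $⟦\psi⟧$.

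*Step 3.* For KD45, add $[a\rangle\top$ for each $a$. For S5, apply the following translation recursively:
$$\langle a]\psi\mapsto\psi\wedge\langle a]\psi,\qquad[a\rangle\psi\mapsto\psi\vee[a\rangle\psi,$$
$$[a]p\mapsto[a]p\wedge(p\vee\varepsilon_a),\qquad\langle a\rangle\psi\mapsto\langle a\rangle\psi\vee(\psi\wedge\langle a]\top).$$
The translation of a formula has the value that the formula takes after every world is added to each of its own neighborhoods.

*Step 4.* For each $a$ take a fresh $a'$. Replace $\langle a\rangle\psi$ by $\langle a]\top\wedge\langle a']\top\wedge[a'\rangle\psi$, and $[a]p$ by $[a]p\wedge[a']p$.

Given a model of the old list, put $N_{a'}(w)=\{\bigcup N_a(w)\}$. Given a model of the new list, add to $N_a(w)$ all sets $X\cup Y$ with $X\in N_a(w)$ and $Y\in N_{a'}(w)$. This leaves $\langle a]$ and $[a\rangle$ unchanged. Each replacement, evaluated before the change, implies the modality it replaced, evaluated after the change. By monotonicity the old list is then true everywhere.

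Let θ be the conjunction of the final list. ∎

### A.2 Proof of Lemma 2 (One-step form)

We first define positive Boolean combinations $C_\psi$ of literals, iteration variables and atoms. Write $C[m]$ for the result of replacing every mode in $C$ by $m$.

- For a literal or a variable, $C_\psi=\psi$.
- If ψ is $\langle a]\psi'$ or $[a\rangle\psi'$, then $C_\psi=(R_{k+1},\psi)$.
- The construction commutes with ∧ and ∨.
- If $\psi=\eta_jx_j.\psi_j$, obtain $C_j^-$ from $C_{\psi_j}$ by replacing $x_j$, outside atoms, by ⊥ if clock $j$ is Eve's and by ⊤ otherwise. Put $C_\psi=C_j^-[R_j]$.

By induction, the variables of $C_\psi$ outside atoms are free in ψ. Each atom of $C_\psi$ is some $(R_i,\chi)$, where χ is a subformula of ψ, and either $i=k+1$ or the binder of $x_i$ occurs in ψ. So in $C_j^-$, variables have index $<j$ and modes have index $>j$.

We prove $⟦C_\psi⟧_v=⟦\psi⟧_v$ for all $v$, by induction on ψ. Only binders need an argument. The first step is that the usual removal of unguarded variables [17] preserves every approximant:
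$$⟦C_j^-⟧_v=⟦\psi_j⟧_v.\tag{4}$$
Suppose that clock $j$ is Eve's; the other case is dual. The inclusion ⊆ holds by positivity. For ⊇, use induction on $v_j$, and let $w\in⟦\psi_j⟧_v=⟦C_{\psi_j}⟧_v$. If $w\notin⟦x_j⟧_v$, then replacing $x_j$ by ⊥ changes nothing at $w$. Otherwise (3) gives an ordinal $\xi<v_j$ with
$$w\in⟦\psi_j⟧_{v[j:=\xi]}=⟦C_j^-⟧_{v[j:=\xi]}\subseteq⟦C_j^-⟧_v.$$
This proves (4).

The set in (4) does not depend on the clocks $>j$, so we may append $R_{j+1}$ to the quantifiers in (3). A quantifier over a non-empty chain distributes over both ∧ and ∨ of statements that are monotone in the same direction. Hence the prefix $R_j$ distributes over $C_j^-$. It leaves literals and variables of index $<j$ unchanged, and turns $(R_i,\chi)$ with $i>j$ into $(R_j,\chi)$. This completes the induction. The same argument gives
$$⟦x_j⟧_v=⟦C_j^-[D_j]⟧_v\qquad\text{if }v_j\neq0.\tag{5}$$

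Obtain $B_\psi$ from $C_\psi$ by substituting $C_j^-[D_j]$ for $x_j$ outside atoms, for $j=k,k-1,\dots,1$ in this order. No variable remains outside atoms. There are $k$ substitutions of formulas of exponential size, so the result has exponential size.

If $v_j=0$, then $⟦x_j⟧_v$ is ∅ for a clock of Eve and $W$ for a clock of Adam. Together with (5), this gives (a) and (b). Claim (c) holds because $B_\theta=C_1^-[R_1]$.

For (d), note that an $R_i$-step leads to a proper subformula, and a $D_i$-step leads to a subformula of $\psi_i$. So an infinite chain has infinitely many $D$-steps. Let $j$ be least such that $D_j$ occurs infinitely often. Choose a $D_j$-step after which no $D_i$ with $i<j$ occurs. We claim that all later formulas are subformulas of $\psi_j$.

This property is preserved by $R$-steps and by $D_j$-steps. Consider a $D_i$-step with $i>j$ from a subformula ψ of $\psi_j$. It arises from indices $i_1>\dots>i_n=i$, where $x_{i_1}$ is free in ψ and each later variable is free in the binder of its predecessor. A variable of index $>j$ that is free in a subformula of $\psi_j$ has its binder inside $\psi_j$. Applying this $n$ times shows that $\psi_i$ lies inside $\psi_j$, which proves the claim.

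Every $R_i$-step from a subformula of $\psi_j$ has $i>j$. So clock $j$ is never reset again. ∎

### A.3 Proof of Lemma 3 (Solving the game)

Tracing a cell backwards leads to a unique fresh cell, so each cell has an age. Its *rank* is the number of distinct strictly older ages among the $2k$ cells of its round. Ranks are determined by the previous ranks and Adam's move, so we may record them in the positions. The numbers of positions and moves remain exponential.

Along a timer the rank never increases, so an infinite timer has a limit rank. Of two infinite timers, one is older than the other iff its limit rank is smaller.

For $j\le k$ and $r<2k$, consider the condition "some timer with clock $j$ and limit rank $r$ diverges". The winner of an infinite play is a polynomial-time computable Boolean function of these $2k^2$ conditions. Each condition is recognized by a nondeterministic Büchi automaton with a constant number of states. The automaton guesses the slots along a tail of the timer, and checks that the rank stays $r$ and that there are infinitely many ticks.

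We now use standard results from [8]. Determinize each automaton into a parity automaton with a constant number of states. Their product has $2^{O(k^2)}$ states, and the winner depends only on which of $O(k^2)$ colors recur. A latest appearance record over these colors yields a parity game of size $2^{|\theta|^{O(1)}}$ with $O(k^2)$ priorities. Parity games are positionally determined, and a game of size $n$ with $d$ priorities is solvable in time $n^{O(d)}$. A positional strategy in this game is a finite-memory strategy in the age game. ∎

### A.4 Proof of Lemma 4 (Relative bounds)

Consider a finite play consistent with σ. For rounds $s<t$, let $\pi_{s,t}$ be the partial map that traces a cell of round $t$ back along its timer to round $s$. Color the pair $s<t$ by the following data:

- the position and memory state after round $s$, and those after round $t$;
- the map $\pi_{s,t}$;
- the set of cells in its domain whose timers tick in one of the rounds $s+1,\dots,t$.

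The number of colors is bounded independently of the play. By Ramsey's theorem, choose $g(M)$ so that any $g(M)$ rounds contain a homogeneous set of size $M+3$.

Suppose that $T$ ticks at least $g(M)$ times. Take homogeneous rounds $s_0<\dots<s_{M+2}$ in which it ticks, and let π be their common map. Then $\pi\circ\pi=\pi$, and the position and memory after $s_0$ equal those after $s_1$.

Call a cell $c$ *active* if $\pi(c)=c$ and $c$ lies in the common set of ticking cells. Let $T$ occupy $c_0,c_1,c_2$ in rounds $s_0,s_1,s_2$. Then $c_0=\pi(c_2)=c_1$ and $\pi(c_1)=c_0$. Since $T$ ticks in round $s_1$, the cell $c_0$ is active.

Form an infinite play by following the given play through round $s_0$ and then repeating rounds $s_0+1,\dots,s_1$ forever. It is consistent with σ. Each active cell of round $s_0$ lies on a divergent timer of this play.

Conversely, take any divergent timer of the new play. For large $n$, let $d_n$ be its cell at the end of the $n$-th repetition. Then
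$$d_n=\pi(\pi(d_{n+2}))=\pi(d_{n+2})=d_{n+1}.$$
This constant cell is active. Tracing backwards shows that the timer already occupies it in round $s_0$.

The new play has a divergent ω-timer of the same age as $T$. Since σ wins, it also has an older divergent ω-timer of the opponent. That timer occupies an active cell $c$ in round $s_0$. In the original play, consider the timer that occupies $c$ in all the rounds $s_0,\dots,s_{M+2}$. It is an ω-timer of the opponent, it is older than $T$, and it ticks more than $M$ times. ∎

### A.5 Proof of Lemma 5 (Adequacy)

**From a model to a win.** Suppose that θ is true everywhere in a model and $p_0$ is true somewhere. Suppose also that Adam has a finite-memory winning strategy σ, and take $g$ from Lemma 4. We construct a play consistent with σ that Eve wins. By Lemma 3, this contradiction suffices.

At each position $(P,\chi_1,\chi_2)$ we keep a world $w$ satisfying all variables in $P$. We also keep settings $v^i$ with $w\in⟦\chi_i⟧_{v^i}$, in which Adam's clocks are non-zero. For slot 0, and for all slots initially, any setting without zeros will do.

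Eve plays the set $V$ of variables true at $w$, the sets $P_a=\{p\mid w\models[a]p\}$, and the sets $A_i$ of atoms of $B_{\chi_i}$ true at $(w,v^i)$. This move is legal by Lemma 2(a). Adam answers according to σ.

We instantiate the quantifiers of his two atoms one at a time. We take the ticking cells first and then the fresh cells in his order, which respects the order of each prefix. The values are as follows.

- A cell of Eve receives an ordinal witness.
- A fixpoint cell of Adam receives ∞.
- A ticking ω-cell of Adam receives its previous value minus one.
- A fresh ω-cell of Adam receives $g(M)$, where $M$ is the largest value given so far to an ω-cell of Eve, or 0 if there is none.

Unquantified cells keep their values. We obtain settings $u^1,u^2$ with $w\in⟦\langle a]\chi_1'⟧_{u^1}$ and $w\in⟦[a\rangle\chi_2'⟧_{u^2}$. So some $X\in N_a(w)$ is contained in $⟦\chi_1'⟧_{u^1}$ and has an element $w'\in⟦\chi_2'⟧_{u^2}$. This $w'$ satisfies $P_a$, and we continue from it.

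Values strictly decrease at each tick, except on Adam's fixpoint timers. If an ω-timer of Adam started with $g(M)$, then all older ω-timers of Eve started with at most $M$, and so tick at most $M$ times. By Lemma 4, its value is still positive. The invariant is therefore maintained.

In the resulting infinite play, only fixpoint timers of Adam can diverge. So Eve wins it.

**From a win to a model.** Let σ be a finite-memory winning strategy of Eve, and take $g$ from Lemma 4. We build a tree of worlds. Each world $w$ carries:

- a finite play consistent with σ;
- a natural number for each ω-clock in each slot;
- a number $h(w)$ that bounds all values given to Adam's ω-cells along the branch.

The root carries the empty play and has $h=0$. At the root, and in slot 0 everywhere, all recorded values are 1.

Let $V,(P_a),A_0,A_1,A_2$ be the move of σ at $w$. Make exactly the variables in $V$ true at $w$.

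A *request* at $w$ consists of a slot $i$, an atom $(m,\chi)\in A_i$, and a value for each ω-clock of Adam quantified in $m$. If such a clock ticks, the value must be below the one recorded in slot $i$. The *height* of a clock $j$ reset by $m$ is the maximum of $h(w)$ and the values that the request chooses for Adam's clocks $\le j$. The request determines the other ω-clocks as follows.

- An unquantified clock keeps its value from slot $i$.
- A ticking clock of Eve loses one.
- A reset clock of Eve with height $M$ receives $g(M)$.

For each request $I$ for a formula $\langle a]\chi_1'$ and each request $J$ for a formula $[a\rangle\chi_2'$, create a child $w_{IJ}$. Its play extends that of $w$ by one round, in which Adam picks these two slots and atoms and orders the fresh cells by non-decreasing height. Within a slot, height is non-decreasing in the clock index, so a legal order of this kind exists. Slots 1 and 2 of the child record the values determined by $I$ and $J$. Let $h(w_{IJ})$ be the maximum of $h(w)$ and the values chosen for Adam's clocks in $I$ and $J$. Finally, put
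$$X_I=\{w_{IJ}\mid J\text{ an }[a\rangle\text{-request at }w\},\qquad N_a(w)=\{X_I\mid I\text{ an }\langle a]\text{-request at }w\}.$$

We check, by induction on depth, that Eve's values stay positive, so that the construction is well defined. Suppose that one of her ω-timers started at height $M$. An older ω-timer of Adam started either in an earlier round, or in the same round at height at most $M$. In both cases its initial value was at most $M$, so it ticks at most $M$ times. By Lemma 4, Eve's timer has lost less than its initial value $g(M)$.

The root satisfies $p_0$. If $p\in P_a$ at $w$, then every member of every $a$-neighborhood of $w$ satisfies $p$. So all literals that Eve's move declares true at $w$ are true there.

It remains to prove that θ is true everywhere. Say that a setting $v$ *refutes* slot $i$ of $w$ if it has the recorded values on ω-clocks, is ∞ on Eve's fixpoint clocks, and $w\notin⟦\chi_i⟧_v$.

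Suppose that $v$ refutes slot $i$ of $w$. By Lemma 2(b), $B_{\chi_i}$ is false at $(w,v)$. Since Eve's move is legal, some atom $(m,\chi)\in A_i$ is false at $(w,v)$. Instantiate its quantifiers in order. Give Adam's clocks ordinal counterexamples, Eve's fixpoint clocks ∞, and Eve's ω-clocks the values prescribed above. These prescribed values depend only on earlier choices. We obtain a request $K$ and a setting $v'$ with $w\notin⟦\chi⟧_{v'}$. There are two cases.

- If $\chi=\langle a]\chi'$, then $X_K\not\subseteq⟦\chi'⟧_{v'}$. So $v'$ refutes slot 1 of some $w_{KJ}$.
- If $\chi=[a\rangle\chi'$, then some $X_I$ is disjoint from $⟦\chi'⟧_{v'}$. So $v'$ refutes slot 2 of $w_{IK}$.

If θ were false somewhere, slot 0 would be refuted there. Iterating the step above would give an infinite play consistent with σ, together with a chain of refuted slots. By Lemma 2(c) and (d), some timer that starts on this chain and runs along it diverges.

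No ω-timer of the play diverges, since recorded values decrease at each tick. The divergent timer is not a fixpoint timer of Adam either, since we gave those decreasing ordinals along the chain. So it is a fixpoint timer of Eve, and she loses the play. This contradicts the choice of σ. ∎

### A.6 Proof of Lemma 6 (Duels simulate machines)

The following problem is $\Sigma^1_1$-hard [1]: does a given nondeterministic two-counter machine, started at location $\ell_0$ with empty counters, have an infinite computation that visits $\ell_0$ infinitely often?

Code the counter values $y,y'$ by $n=2^y3^{y'}$. The machine becomes a finite set of rules $(\ell,U,s/t,\ell')$ with $U\subseteq\mathbb Z/6$ and $s,t\in\{1,2,3\}$. A rule applies at $(\ell,n)$ if $n\bmod6\in U$. In that case $t$ divides $n$, and the rule leads to $(\ell',sn/t)$.

The referee enforces the script below, and has no transition for any departure from it. It also has a *sink*, in which every step is allowed. The script needs only bounded counting, so finitely many states suffice.

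A *cycle* begins at a ring, with Eve between blocks and $n+2$ blocks left in her phase. The state holds a rule $(\ell,U,s/t,\ell')$ that she has chosen for the current location $\ell$. The first cycle has $n=1$ and $\ell=\ell_0$. We count steps from the ring.

1. Eve plays two blocks of length 1. If the alarm rings at step 2, the referee enters the sink. Otherwise Eve, who now knows the alarm time, uses her choice of state to *challenge* or *accept*. Call the alarm *correct* if it is set for step $(2s+1)n+4$.

2. If she challenges, she plays blocks of length $2s+1$ until her phase ends with $c$, and then one more letter. If the alarm first rings at this last step, she loses. If it rings earlier, or has not rung by then, the referee enters the sink. The $c$ is played at step $(2s+1)n+3$, so she survives the challenge iff the alarm is incorrect.

3. If she accepts, she plays blocks of length 1 until her phase ends with $c$. There are $n$ of them, and the referee checks that $n\bmod 6\in U$. She starts a phase of $L$ blocks, the first of which must have length 1. Call $L$ *correct* if $L=2sn/t+3$. This first block is step $n+4$, so a correct alarm is now $2sn$ steps away. Adam's bit in this step says whether he challenges or accepts.

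4. If he challenges, she plays blocks of length $t$ until the alarm rings. It must ring at the end of a block, and she must then play exactly $bbc$. The referee then enters the sink. Given a correct alarm, she survives iff $L$ is correct.

5. If he accepts, she plays blocks of length $2t$ until the alarm rings, again at the end of a block. She chooses a rule for $\ell'$, and a new cycle begins. If the alarm and $L$ were correct, she has $L-1-sn/t=sn/t+2$ blocks left.

All states are accepting, except those entered by the $c$ in item 3 when $\ell\neq\ell_0$.

Suppose that the machine has a recurring computation. Eve follows it, challenges exactly the incorrect alarms, and announces correct values of $L$. She lets each epoch last until the $c$ of the next cycle at $\ell_0$. Once a challenge begins, all states are accepting and she reaches the sink. If the play stays in the cycles, every epoch ends in an accepting state. So she wins.

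Conversely, suppose that she has a winning strategy. Let Adam always set the correct alarm and challenge exactly the incorrect values of $L$. Then Eve never challenges, always chooses applicable rules, and always announces the correct $L$. The cycles therefore form an infinite computation. Each of the infinitely many epochs ends with the $c$ of item 3 in an accepting state, so $\ell_0$ recurs. ∎

### A.7 Proof of Lemma 7 (Formulas simulate duels)

Use the group variables $a,b,c,o,f_0,f_1,f_2$. Put $d=a+b+c$, and $\hat e=e+o$ for $e\in\{a,b,c\}$. Define
$$\delta=\sum_{l=1}^7\hat a^{\,l-1}\cdot\hat b,\qquad\gamma=\delta^*\cdot\hat c,\qquad\beta=f_0\cdot0+d\cdot(f_1\cdot0+1)+d\cdot(f_2\cdot0+1).$$
Write $\mathit{ring}=\mathit{ring}^1=\langle f_0]\top$ and $\mathit{ring}^0=\neg\mathit{ring}$. Put
$$T\varphi=[d\rangle(\varepsilon_{f_1}\wedge\varphi)\wedge[d\rangle(\varepsilon_{f_2}\wedge\varphi),\qquad H\varphi=\neg\mathit{ring}\wedge T\varphi.$$
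The propositional variables are $p$, $q$ and the states of the referee. Let Θ be the conjunction of:

- (T1) $\langle o]\top\wedge[o\rangle q\wedge(q\to\neg p\wedge\varepsilon_d)$;
- (T2) $p\to\langle\gamma^*]\langle\gamma]p$;
- (T3) $\mathit{ring}\to T\,[\beta^*\rangle[\beta\rangle\mathit{ring}$;
- (T4) $z\to[e]\big(\varepsilon_{f_i}\wedge\mathit{ring}^\rho\to\bigvee\Delta(z,e,i,\rho)\big)$, for all $z,e,i,\rho$;
- (T5) $z\to\neg p$, for all non-accepting $z$.

With $Z_0$ the set of initial states, let
$$\Phi=\bigvee Z_0\ \wedge\ \mathit{ring}\ \wedge\ \langle\delta]\langle\delta]\langle\delta]\langle\hat c]p\ \wedge\ [(d+o)^*]\Theta.$$

**Eve's commitments.** Suppose that (T1) is true everywhere, and call a set *live* if it is disjoint from $⟦q⟧$. The set $⟦p⟧$ is live, and so is every $\langle e]X$ for $e\in\{a,b,c\}$. For live $X$ we have $\langle o]X=\emptyset$. The terms $\hat e,\delta,\gamma$ and their powers are nowhere empty. On live sets, (1) therefore gives
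$$\langle\hat e]=\langle e],\qquad\langle\delta]=\bigcup_l\langle a]^{l-1}\langle b],\qquad\langle\gamma]=\bigcup_L\langle\delta]^L\langle c],\qquad\langle\gamma^*]=\bigcup_K\langle\gamma]^K.$$

Consider a moment when Eve has made all announcements that are due and is about to play a letter. Let $e_1\dots e_r$ be the rest of her block, $L$ the number of further blocks in the phase, and $K$ the number of further phases in the epoch. Take $r=L=0$ if her letter is $c$. Her *commitment* is the set
$$\langle e_1]\cdots\langle e_r]\,\langle\delta]^L\langle c]\,\langle\gamma]^K⟦p⟧.$$
It has the form $\langle e]Y$, where $e$ is her next letter. If this letter does not end the epoch, $Y$ is the union of the commitments that her next announcements can produce. If it does, then $Y=⟦p⟧$, and (T2) says that $Y$ is contained in that union.

**Adam's commitments.** By (1), $\langle f_i\cdot0]X=⟦\langle f_i]\top⟧$ for every $X$. It follows that $[\beta\rangle=H$. Again by (1), $[\beta^m\rangle\varphi$ implies $H^m\varphi$. The converse holds throughout any set of worlds that contains the $d$-neighborhoods of its members and on which $d$ is non-empty.

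Adam's *commitment* is:

- $T\bigcap_m⟦H^{m+1}\mathit{ring}⟧$, just after a ring;
- $\bigcap_m⟦H^{m+1}\mathit{ring}⟧$, one step later;
- $⟦H^m\mathit{ring}⟧$, when an announced alarm is $m\ge1$ steps away.

Suppose that (T3) is true everywhere and that $w$ lies in Adam's commitment. Take any legal answer of his, with bit $i$ and signal ρ. Then every $d$-neighborhood of $w$ contains a world that satisfies $\varepsilon_{f_i}\wedge\mathit{ring}^\rho$ and lies in his next commitment.

**From a model to a strategy.** Let Φ hold at $w_0$. Restrict the model to the worlds reachable from $w_0$ through $d+o$. Only the emptiness of the $f_i$ matters, and we preserve it. Now Θ is true everywhere.

Eve keeps a world $w$ that lies in both commitments and satisfies the current state. The formula Φ gives her an initial state and a first announcement for which $w_0$ will do.

If her commitment is $\langle e]Y$, she plays $e$ and picks $X\in N_e(w)$ with $X\subseteq Y$. Adam's answer gives a world $w'\in X$ as above. By (T4), some permitted next state is true at $w'$, and she moves to it. If the epoch has ended, then $p$ holds at $w'$, so this state is accepting by (T5). Since $w'\in Y$, she can make announcements whose commitment contains $w'$. Thus she never loses.

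**From a strategy to a model.** Take as worlds the finite plays consistent with a winning strategy, cut just before Eve plays a letter, together with one extra world $*$. Define the model as follows.

- If her next letter at $w$ is $e$, the only $e$-neighborhood of $w$ is the set of all one-step extensions of $w$. The groups of the other two letters are empty at $w$.
- $N_o(w)=\{\{*\}\}$ at every world.
- At a play, exactly the current state is true, $q$ is false, and $p$ is true iff an epoch has just ended.
- At a play, each $N_{f_i}(w)$ is ∅ or $\{\{*\}\}$. Choose them so that $\mathit{ring}$ holds iff the alarm has just rung, counting step 0, and so that for $i=1,2$ the formula $\varepsilon_{f_i}$ holds iff the last bit was $i$.
- At $*$, only $q$ is true and all groups except $o$ are empty.

Then (T1), (T4) and (T5) are true everywhere.

Each play lies in Adam's commitment. For the third form this follows by induction on $m$. The other two forms follow from it, because all his legal answers occur among the extensions. The group $d$ is non-empty at all plays, and its neighborhoods consist of plays. So (T3) is true everywhere.

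Each play also lies in Eve's commitment, by lexicographic induction on $(K,L,r)$. This gives (T2) everywhere, and it gives the third conjunct of Φ at the initial play.

Thus Φ holds at the initial play. All neighborhoods of group variables are non-empty, so the model can be taken to be KD45. ∎
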